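# Invariant Variable Metric Algorithms with Stability and Quadratic Termination for Arbitrary Steps Need ⌊N/3⌋ Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bass's rank two algorithm keeps its matrix positive definite and obtains the inverse Hessian of every strictly convex quadratic in $N$ variables from any $N$ linearly independent steps. It is not invariant under linear changes of variables. We determine the cost of adding invariance. If an algorithm stores its matrix, some vectors, and any number of invariant scalars, the least possible number of vectors is exactly $\lfloor N/3\rfloor$. No secant equation or continuity is assumed. We also treat semialgebraic algorithms that store data in any form and are defined, stable and invariant on nonquadratic data as well. For these, the least storage beyond one symmetric matrix lies between $2N^2/9-O(N)$ and $6N^2/25$ real numbers. Without invariance, no extra numbers are needed.

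**Introduction.** Let $d_k$ be the $k$th step of a minimization algorithm and $y_k$ the resulting change in the gradient. Starting from $A_0=0$ and $B_0=H_0$, Bass [1] computes $s_k=d_k-A_{k-1}y_k$ and

$$A_k=A_{k-1}+\frac{s_ks_k'}{s_k'y_k},\qquad B_k=B_{k-1}-\frac{B_{k-1}s_ks_k'B_{k-1}}{s_k'B_{k-1}s_k},\qquad H_k=A_k+B_k. \tag{1}$$

On a strictly convex quadratic with Hessian $G$, any $N$ independent steps give positive definite matrices $H_k$ and $H_N=G^{-1}$. He regards the extra storage as the chief drawback of the method.

That storage can be eliminated (Appendix I), because $A_k$ and $B_k$ act on subspaces orthogonal in the Euclidean sense. For the same reason, (1) depends on the coordinates, unlike the Davidon-Fletcher-Powell (DFP) formula [2] and the rank one formula [3]. For example, let $G=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $H_0=G^{-1}$ and $d_1=(1,0)'$. Then $H_1=\frac12I\ne H_0$, whereas in coordinates with $G=I$ the same data give $H_1=H_0$. We ask how much must be stored if Bass's properties are to hold in an algorithm independent of the coordinates.

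The rank one formula needs only one matrix, but it may be undefined or indefinite. Positive definiteness and termination can both be obtained by imposing all past secant equations, or by conjugating each step against its predecessors [5], [6], [7]. This uses up to $N-1$ old steps. Davidon [4] works with a matrix and one vector. Few vectors suffice for finite minimization when line searches are exact [8], or when only the step lengths are arbitrary [9]. Quadratic memory bounds are known for streaming problems in linear algebra [10], but they do not measure what is needed in addition to a full matrix. We know of no earlier lower bound for our question.

We show that $\lfloor N/3\rfloor$ vectors are necessary and sufficient. In particular, for $N\ge6$, no invariant algorithm with a matrix and one vector has Bass's properties for all independent steps. The lower bound constrains the intermediate matrices only to be positive definite and invariant. The algorithm that attains it may violate the secant equations during its last two thirds.

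**Statement of the Problem.** We write p.d.s.m. for positive definite symmetric matrix. A *history* of length $k\le N$ is a list

$$\omega=(H_0,g_0;\,w_1,\dots,w_k),\qquad w_i=(d_i,y_i),\quad d_i'y_i>0,$$

where $H_0$ is a p.d.s.m. and $g_0$ is the initial gradient. It is a *run* if the $d_i$ are linearly independent and $y_i=Gd_i$ for some p.d.s.m. $G$. We then say that $G$ *generates* the run.

An algorithm forms a state from $H_0$ and $g_0$. Its $k$th state is a function of $k$, the preceding state and $w_k$, and it determines a symmetric matrix $H_k$. A nonsingular matrix $T$ acts on histories by

$$H_0\to TH_0T',\qquad d_i\to Td_i,\qquad y_i\to (T')^{-1}y_i,\qquad g_0\to (T')^{-1}g_0.$$

The algorithm is

- *stable* if every $H_k$ is a p.d.s.m.;
- *terminating* if $H_N=G^{-1}$ on every run of length $N$ generated by $G$;
- *invariant* if $H_k(T\omega)=TH_k(\omega)T'$ for all $T$.

An invariant algorithm *carries $p$ vectors* if its state has the form $(H_k,v_1,\dots,v_p,\tau)$, where replacing $\omega$ by $T\omega$ replaces $v_i$ by $Tv_i$ and leaves $\tau$ unchanged. The entry $\tau$ belongs to an arbitrary set, so it may hold any number of scalars. Some of the $v_i$ may be zero. A vector that transforms like a gradient can be carried after multiplication by $H_k$.

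THEOREM 1. *A stable, terminating, invariant algorithm carrying $p$ vectors exists if and only if $p\ge\lfloor N/3\rfloor$. The necessity holds even if the algorithm is defined only on runs.*

To cover other ways of storing information, call an algorithm *semialgebraic* if its state sets and maps are semialgebraic. This includes every finite program using arithmetic, roots and comparisons. Its *excess* is the largest dimension of its set of states at any one step, minus $N(N+1)/2$. Thus a program that keeps one symmetric matrix, $m$ further real numbers and finitely many bits has excess at most $m$.

THEOREM 2. *Let $m(N)$ be the least excess of a terminating semialgebraic algorithm that is defined, stable and invariant on all histories. Put $t=\lfloor N/3\rfloor-1$. For all sufficiently large $N$,*

$$t(N-t)\le m(N)\le \tfrac{6}{25}N^2 .$$

*If invariance is not required, excess zero is attained.*

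Theorem 2 is proved in the appendices.

For $w=(d,y)$ and $\tilde w=(\tilde d,\tilde y)$, put

$$[w,\tilde w]=d'\tilde y-y'\tilde d,\qquad Q(w)=d'y .$$

Both forms are preserved by changes of variables. A subspace of pairs is *isotropic* if the bracket vanishes on it. It is *positive* or *negative* if $Q$ is positive or negative definite on it. For a subspace $X\subset\mathbb R^N$, an isotropic subspace of $X\times X$ has dimension at most $\dim X$.

Given a history, let $D$ and $Y$ have columns $d_i$ and $y_i$. Let $S$ be the span of the $d_i$ and $W$ the span of the $w_i$. The history is a run exactly when $D'Y$ is a p.d.s.m., that is, when the $w_i$ are independent and $W$ is isotropic and positive. In that case one generating matrix is

$$Y(D'Y)^{-1}Y'+I-D(D'D)^{-1}D'.$$

**Runs That Have the Same State.** In this section and the next, we fix a stable, terminating, invariant algorithm carrying $p<N$ vectors. Write $\omega\sim\tilde\omega$ if two runs have the same length and the same state.

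When studying one state, we change variables so that its matrix is $I$. We choose a subspace $Z$ of dimension $p$ containing the carried vectors, put $E=Z^\perp$, and let $P$ be the orthogonal projector onto $E$. For every run $\omega$ with this state,

$$T\omega\sim\omega\quad\text{for every orthogonal }T\text{ that is the identity on }Z. \tag{2}$$

A *rotation* will mean an orthogonal map of determinant one.

LEMMA 1. *Let $\omega\sim\tilde\omega$ be runs of length $k$.*

(1) *Suppose that $G$ generates $\omega$ and $\tilde G$ generates $\tilde\omega$. If they agree on $N-k$ vectors that complete each of the two sets of steps to a basis, then $G=\tilde G$.*

(2) *Let $X\neq0$ have basis $a_1,\dots,a_l$, and let $T$ equal $-I$ on $X$ and $I$ on $X^\perp$. If $\tilde\omega$ has the same pairs as $T\omega$, then the $2l$ vectors $D'a_i$, $Y'a_i$ are linearly dependent.*

*Proof.* (1) Continue both runs with those $N-k$ steps. The algorithm receives the same pairs, so it returns the same $H_N$.

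(2) If $G$ generates $\omega$, then $TGT$ generates $\tilde\omega$. Suppose that the $2l$ vectors are independent. Since $Y'a_i=D'Ga_i$, the space $X+GX$ has dimension $2l$ and meets $S^\perp$ only in zero. Hence $C=(X+GX)^\perp$ satisfies $C+S=\mathbb R^N$.

Choose $N-k$ vectors of $C$ that complete the steps of $\omega$ to a basis. They are fixed by $T$, so they also complete the steps of $\tilde\omega$. For $c\in C$, both $c$ and $Gc$ are orthogonal to $X$, and so $TGTc=Gc$. By (1), $TGT=G$. This gives $GX=X$, a contradiction.

We need an elementary fact. Let $\alpha,\gamma$ be linear maps such that $\alpha(a),\gamma(a)$ are dependent for every $a$. Then

$$\operatorname{rank}\alpha\ge2\ \Rightarrow\ \gamma=\lambda\alpha\text{ for some }\lambda;\qquad \operatorname{rank}\alpha=1\ \Rightarrow\ \operatorname{range}\gamma\subset\operatorname{range}\alpha. \tag{3}$$

Indeed, $\gamma(a)=\lambda(a)\alpha(a)$ on the dense set where $\alpha(a)\ne0$, which gives the second assertion. If $\alpha(a),\alpha(b)$ are independent, evaluation at $a+b$ gives $\lambda(a)=\lambda(b)$. If they are nonzero and parallel, compare both with a third vector whose image is independent of them. This gives the first assertion.

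LEMMA 2. *Let $\omega$ be a run of length $k$, with $p<k<N$. There is a number $\lambda>0$ such that $Py=\lambda Pd$ for all $(d,y)\in W$.*

*Proof.* For $a\in E$, put $\alpha(a)=D'a$ and $\gamma(a)=Y'a$. By Eq. (2) and (2) of Lemma 1, applied to the reflection along $a$, these two vectors are dependent. Also, $\operatorname{rank}\alpha=\dim PS\ge k-p\ge1$. If this rank is at least two, Eq. (3) gives $PY=\lambda PD$.

Suppose that the rank is one. By Eq. (3), we can write

$$W=W_0+\operatorname{span}\{(d,y)\},\qquad W_0\subset Z\times Z,\qquad Pd\ne0.$$

Assume that $Py$ is not a multiple of $Pd$. Let $T=\exp(\theta\xi)$ be the rotation through a small angle $\theta\ne0$ in the plane of $Pd$ and $Py$. Let $G$ generate $\omega$, and put $u=Ty-GTd$. Then $u=O(\theta)$, and

$$u'd=d'(T-T')y=2\theta\,d'\xi y+O(\theta^3),\qquad u'Td=u'd+O(\theta^2),$$

where $d'\xi y\ne0$. Therefore

$$\tilde G=G+\frac{uu'}{u'Td}=G+O(\theta)$$

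is a p.d.s.m. different from $G$, and $\tilde GTd=Ty$.

The map $T$ fixes each $(d_0,y_0)\in W_0$, so $u'd_0=y'd_0-d'y_0=0$. Thus $\tilde G$ generates $T\omega$. The steps belonging to $W_0$ form a subspace of dimension $k-1$ in $u^\perp$, while neither $d$ nor $Td$ lies in $u^\perp$. A basis of a complement of that subspace in $u^\perp$ therefore completes both sets of steps, and $G$ and $\tilde G$ agree on it. This contradicts (1) of Lemma 1. Hence $PY=\lambda PD$ in this case too.

It follows that the components in $E$ contribute nothing to the bracket on $W$. The projection of $W$ into $Z\times Z$ is then isotropic, so its dimension is at most $p<k$. Thus $W$ contains a nonzero pair $(d,\lambda d)$ with $d\in E$. Since $W$ is positive, $\lambda>0$.

With this $\lambda$, write $\hat x=(x,\lambda x)$ and $L=\{\hat x:x\in E\}$. Lemma 2 says that $W\subset L+(Z\times Z)$.

**Forcing Directions of Negative Curvature.** Each run spans a positive subspace, but several runs with the same state may together span a subspace containing negative pairs. We show that the algorithm needs a vector for each such direction, and that suitable steps create them one after another.

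Call a run $\tilde\omega$ a *neighbor* of a run $\omega$ of length $k$ if $\tilde\omega\sim\omega$ and $\dim(W\cap\tilde W)\ge k-1$. A run is its own neighbor. Let $J(\omega)$ be the sum of the spaces $\tilde W$ over all neighbors, and let $n(\omega)$ be the largest dimension of a negative subspace of $J(\omega)$. This number is unaffected by changes of variables.

LEMMA 3. *If $p+2\le k<N$, then $J(\omega)\subset L+(Z\times Z)$ and $n(\omega)\le p$.*

*Proof.* Lemma 2 applies to a neighbor with the same $E$ and some constant $\tilde\lambda$. The steps belonging to $W\cap\tilde W$ form a space of dimension at least $p+1$, so one of them has $Pd\ne0$. Hence $\tilde\lambda=\lambda$, which proves the inclusion.

The subspace $L+\{(z,z):z\in Z\}$ is positive and has codimension $p$ in $L+(Z\times Z)$. It meets a negative subspace only in zero, so $n(\omega)\le p$.

LEMMA 4. *Let $\omega$ be a run of length $k$, with $p+1\le k\le N-p-2$. One pair can be appended to give a run $\omega_+$ such that*

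(1) $n(\omega_+)\ge1$;

(2) $n(\omega_+)\ge n(\omega)+1$ *if $k\ge p+2$.*

*Proof.* Put $E_0=E\cap S^\perp$. Then $E$ is the orthogonal sum of $PS$ and $E_0$, and $\dim E_0\ge N-p-k\ge2$. Choose orthonormal $e,r\in E_0$ and set

$$v=\bigl(e+r,\ \lambda(e-\tfrac12r)\bigr).$$

For every $\tilde w=(\tilde d,\tilde y)\in L+(Z\times Z)$,

$$[v,\tilde w]=\tfrac32\lambda\,r'\tilde d. \tag{4}$$

If $e'\tilde d=r'\tilde d=0$, then also $Q(\tilde w+cv)=Q(\tilde w)+\frac12\lambda c^2$. Consequently, $v$ extends every run whose pairs lie in $L+(Z\times Z)$ and whose steps are orthogonal to $e$ and $r$.

In particular, $v$ extends $\omega$ to a run $\omega_+$. Write $J_+=J(\omega_+)$. Whenever $v$ extends a neighbor of $\omega$ to a run, that run is a neighbor of $\omega_+$.

(1) We first show that

$$\hat x\in J_+\quad\text{for all }x\in E\text{ with }r'x=0. \tag{5}$$

Take unit vectors $s\in PS$ and $a\in E_0\cap r^\perp$. Both spaces are nonzero. Let $T_\theta$ rotate $s$ toward $a$ through the angle $\theta$, fixing the orthogonal complement of their plane. For $w=(d,y)\in W$, we have $a'd=a'y=0$ and $s'y=\lambda s'd$. Hence

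$$T_\theta w=w+(s'd)\bigl((\cos\theta-1)\hat s+(\sin\theta)\hat a\bigr). \tag{6}$$

Thus $T_\theta\omega$ is a neighbor of $\omega$. Its steps are orthogonal to $r$, so by Eq. (4) appending $v$ preserves isotropy. For small $\theta$, the extended matrix $D'Y$ is positive definite by continuity, and the extension is a run.

It follows that $T_\theta W\subset J_+$. Some $w\in W$ has $s'd\ne0$, so Eq. (6) at two different small angles gives $\hat s,\hat a\in J_+$. The possible vectors $s$ and $a$ span $E\cap r^\perp$, which proves Eq. (5).

In particular, $J_+$ contains

$$v-\hat e=(r,-\tfrac12\lambda r), \tag{7}$$

on which $Q$ is negative. This proves (1).

(2) Let $\tilde\omega$ be any neighbor of $\omega$. By Lemma 3, $\tilde W\subset L+(Z\times Z)$. Let $E_1$ consist of the vectors in $E$ orthogonal to all steps belonging to $W\cap\tilde W$. It contains $e$, $r$ and $E\cap\tilde S^\perp$, and the last space has dimension at least two.

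Choose an orthogonal map $T$ of $E_1$ that takes two orthonormal vectors of $E\cap\tilde S^\perp$ to $e$ and $r$. By reversing one of those two vectors if necessary, we may take $T$ to be a rotation. Extend it by the identity on $E_1^\perp$.

Since $Py=\lambda Pd$, the map $T$ fixes every pair in $W\cap\tilde W$. Hence $T\tilde\omega$ is a neighbor of $\omega$. Its steps are orthogonal to $e$ and $r$, so $v$ extends it, and $T\tilde W\subset J_+$. By Eq. (5), the components of $T\tilde W$ in $L$ belong to $J_+$. Its components in $Z\times Z$ therefore belong to $J_+$ as well, and these are the same as the components of $\tilde W$.

We conclude that $J_+$ contains the projection of $J(\omega)$ into $Z\times Z$. Removing a component in $L$ cannot increase $Q$, so this projection contains a negative subspace of dimension $n(\omega)$. The pair in Eq. (7) lies in $E\times E$, and is thus orthogonal to that subspace with respect to $Q$. Adjoining it proves (2).

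*Proof of necessity in Theorem 1.* Suppose that $p<\lfloor N/3\rfloor$, so that $N\ge3p+3$. Start from any run of length $p+1$, and apply Lemma 4 at the lengths $p+1,\dots,2p+1$. This is allowed because $2p+1\le N-p-2$. We obtain a run of length $2p+2<N$ with $n(\omega)\ge p+1$, contrary to Lemma 3.

**An Algorithm with ⌊N/3⌋ Vectors.** The algorithm first remembers its steps and uses Bass's vectors $s_k$. It then discards the steps and continues with the rank one formula, remembering only the directions in which that formula is not positive. To avoid breakdown, we represent a Hessian estimate by its graph.

Let $V$ be an isotropic subspace of dimension $N$, and let $K$ be a p.d.s.m. There is a $K$-orthonormal basis $u_1,\dots,u_N$, with *slopes* $\mu_i\in\mathbb R\cup\{\infty\}$, such that $V$ is spanned by the pairs $(u_i,\mu_iKu_i)$. For $\mu_i=\infty$ this pair is read as $(0,Ku_i)$.

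To see this, take $K=I$ and let $X$ be the space of first components of $V$. Then $V$ is the sum of $0\times X^\perp$ and the graph of a symmetric operator on $X$, which we diagonalize. This also shows that the subspace belonging to each slope is determined by $V$ and $K$. The number of slopes in $(0,\infty)$ is the largest dimension of a positive subspace of $V$.

Fix an integer $j$ with $0\le j<N$, and put $\rho=\lfloor(N-j-1)/2\rfloor$. At iteration $k$, write $H=H_{k-1}$, $K=H^{-1}$ and $(d,y)=w_k$.

Step (1) (used for $k\le j+1$). Let $D$ contain the preceding steps, which are the carried vectors. Compute

$$A=D(D'KD)^{-1}D',\qquad s=d-Ay,\qquad z=y-KAy,$$

$$H_k=H-\frac{Hzz'H}{z'Hz}+\frac{ss'}{s'z},$$

with $A=0$ when $k=1$. If $k\le j$, add $d$ to the carried vectors. If $k=j+1$, discard them all.

Step (2) (used for $k>j+1$). The carried vectors span three $K$-orthogonal subspaces, labeled $-1$, $0$ and $\infty$, which are initially zero. Let $V_{k-1}$ have these slopes on them and slope $1$ on their $K$-orthogonal complement. Form

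$$V_k=\{w\in V_{k-1}:[w,w_k]=0\}+\operatorname{span}\{w_k\}. \tag{8}$$

Find its basis $u_i$ and slopes $\mu_i$ relative to $K$. Put $c_i=|\mu_i|$ if $0<|\mu_i|<\infty$, and $c_i=1$ otherwise. Set

$$H_k=\sum_{i=1}^N u_iu_i'/c_i .$$

Carry bases of the three subspaces on which the slope is negative, zero and infinite, with labels $-1$, $0$ and $\infty$.

Step (3) (safeguard). Abandon the update if, in Step (1), $d$ depends on the preceding steps or $s'z\le0$. Do the same if Step (2) would carry more than $\rho$ vectors. In either case, keep $H$ for all remaining iterations and carry no vectors.

Step (1) is the familiar DFP update with a conjugated pair [6], [7]. Equation (8) is the graph form of the rank one update. Replacing eigenvalues by their absolute values is a device of Greenstadt [11]. Here the signs are retained, so no information is lost.

**Properties of the Algorithm.**

Property (1) The algorithm is well defined and stable on all histories.

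*Proof.* The DFP formula preserves positive definiteness when $s'z>0$.

If $w_k\in V_{k-1}$, Eq. (8) leaves $V_{k-1}$ unchanged. Otherwise the first term in Eq. (8) has dimension $N-1$, because $V_{k-1}$ is a maximal isotropic subspace. In both cases $V_k$ is isotropic of dimension $N$. All $c_i$ are positive, so $H_k$ is a p.d.s.m.

Relative to $H_k^{-1}$, the space $V_k$ has only the slopes $1,-1,0,\infty$. Thus the next iteration reconstructs exactly $V_k$ from the state.

Property (2) On a run, Step (3) is not used for $k\le j+1$, and $H_ky_i=d_i$ for $i\le k\le j+1$.

*Proof.* Let $G$ generate the run. By induction, $KD=GD$. Hence $z=Gs$ and $D'z=0$. Independence of the steps gives $s\neq0$, so $s'z>0$.

For $i<k$, we have $z'Hy_i=z'd_i=0$ and $s'y_i=z'd_i=0$. Therefore $H_ky_i=d_i$. Also, $H_kz=s$, and $KAy$ is a combination of the earlier $y_i$. It follows that $H_ky=s+Ay=d$.

Property (3) On a run, Step (3) is never used, and $H_N=G^{-1}$.

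*Proof.* By Property (2), the graph $V_{j+1}$ of $H_{j+1}^{-1}$ contains $w_1,\dots,w_{j+1}$. The pairs of a run have zero bracket with each other. Hence Eq. (8) gives $w_1,\dots,w_k\in V_k$ at each later iteration, and $V_k$ has a positive subspace of dimension $k$.

Each application of Eq. (8) removes at most one dimension of the preceding space. Thus $V_k\cap V_{j+1}$ is a positive subspace of dimension at least $N-(k-j-1)$. The number of slopes outside $(0,\infty)$ is consequently at most

$$\min(N-k,\ k-j-1)\le\rho ,$$

and Step (3) is not used. Finally, $V_N$ is the graph of $G$. All its slopes lie in $(0,\infty)$, so $H_N=G^{-1}$.

Property (4) The algorithm is invariant and carries $\max(j,\rho)$ vectors.

*Proof.* All the matrices, subspaces and tests above commute with changes of variables. It remains to choose the bases in Step (2) so that they do too.

Let $F$ be spanned by the old carried vectors, $d$ and $Hy$. If $x$ is $K$-orthogonal to $F$, then $(x,Kx)$ lies in $V_{k-1}$ and has zero bracket with $w_k$. It therefore lies in $V_k$. Hence all subspaces of slope other than $1$ lie in $F$.

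Project the ordered list of vectors spanning $F$, $K$-orthogonally, onto each of the three required subspaces. In each case keep the projections that are independent of their predecessors. These form bases that transform by $T$, and their labels are invariant.

*Proof of sufficiency in Theorem 1.* Take $j=\lfloor N/3\rfloor$. Then $N\le3j+2$, so $\rho\le j$. Properties (1)–(4) give the result.

**An Example.** Let $N=4$, $j=1$ and $H_0=I$. Let $G$ be the identity on the first two coordinates and

$$\begin{pmatrix}5/2&-3/2\\-3/2&1\end{pmatrix}$$

on the last two. The steps $e_1,e_2$ give $H_2=I$ and are then discarded.

The step $e_3+e_4$ has gradient change $e_3-\frac12e_4$, so $V_3$ is the graph of $\operatorname{diag}(1,1,1,-\frac12)$. The algorithm sets $H_3=\operatorname{diag}(1,1,1,2)$ and carries one multiple of $e_4$, labeled $-1$. Note that $H_3y_3\ne d_3$.

The step $e_4$ now adds $\frac32(e_3-e_4)(e_3-e_4)'$ to the indefinite matrix. The result is $G$, so $H_4=G^{-1}$.

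**Conclusions.** Stability and quadratic termination for arbitrary steps need no storage beyond one symmetric matrix if a Euclidean inner product may be used. With invariance they need exactly $\lfloor N/3\rfloor$ vectors. The fraction comes from a balance: remembering $j$ steps takes $j$ vectors, while forgetting them exposes the algorithm to about $(N-j)/2$ directions of nonpositive curvature.

The lower bounds depend on termination being required for all independent steps and all positive definite $G$. If a constant $c$ with $G\preceq cH_0^{-1}$ is known, the rank one formula started from $H_0/c$ needs no vectors. All our results concern exact arithmetic, and we make no claim about convergence on nonquadratic functions. We have not closed the gap between the constants $2/9$ and $6/25$ in Theorem 2.

**Appendix I (Storage Counted in Real Numbers).** We prove Theorem 2.

*Bass's algorithm.* Stop updating in (1) if $s_k'y_k\le0$ or the steps become dependent. Until then, $A_k$ has range $S$ and $B_k$ has null space $S$ [1, Lemma 2 and Property (1)]. Both are positive semidefinite.

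The state is therefore specified by $S$, a quadratic form on $S$, and a quadratic form on $S^\perp$. This also determines the projector used for the independence test in [1]. The dimension is at most

$$k(N-k)+\tfrac12k(k+1)+\tfrac12(N-k)(N-k+1)=\tfrac12N(N+1).$$

Thus the excess is zero.

*Upper bound.* Use our algorithm with $j=\lfloor2N/5\rfloor$, storing subspaces instead of bases. Step (1) depends on $D$ only through its span. Storing that span takes at most $j(N-j)\le6N^2/25$ numbers.

Step (2) stores three orthogonal subspaces of dimensions $n_1,n_2,n_3$, whose sum $l$ satisfies $l\le\rho<3N/10$. This takes

$$l(N-l)+n_1n_2+n_1n_3+n_2n_3\le lN-\tfrac23l^2\le\tfrac6{25}N^2$$

numbers. All the operations are semialgebraic.

*Lower bound.* Following Nerode's construction for automata [12], now write $\omega\sim\tilde\omega$ if two histories of equal length give the same matrix, both at present and after every common continuation. Histories with the same state are equivalent. The relation is preserved by appending a common pair and, by invariance, by changes of variables. Hence

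$$\Gamma=\{T:T\omega\sim\omega\}$$

is a group depending only on the class of $\omega$.

Normalize $H_k=I$, so that $\Gamma\subset O(N)$. The group $\Gamma$ is semialgebraic. It therefore contains a nonempty open subset of its closure, and so is a closed Lie subgroup.

Each fiber of the map from $T\in GL(N)$ to the state of $T\omega$ lies in a coset of $\Gamma$. A semialgebraic map with fibers of dimension at most $h$ lowers dimension by at most $h$ [13, Chapter 4]. Thus the set of states has dimension at least $N^2-\dim\Gamma$. Equivalently, the excess is at least the codimension of $\Gamma$ in $O(N)$.

Suppose that the excess is less than $t(N-t)$, and put $p=t-1$. By Lemma 5 below, each class of runs has a subspace $E$ of dimension $N-p$ for which Eq. (2) holds for all rotations. Lemma 1 remains valid for the new relation. The proofs of Lemmas 2–4 use only rotations, except where Lemma 2 asserts that $\alpha(a)=D'a$ and $\gamma(a)=Y'a$ are dependent for $a\in E$. It suffices to recover this assertion for $k\le2p+2$. Since $N\ge3p+6$, we have $\dim E\ge k+4$.

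Suppose that $\alpha(a),\gamma(a)$ span a plane $\Pi$. For $b\in E$ independent of $a$, the map equal to $-I$ on $\operatorname{span}\{a,b\}$ and to $I$ on its orthogonal complement is a rotation. By (2) of Lemma 1, $\alpha(b),\gamma(b)$ are dependent modulo $\Pi$. This is trivially true also when $b$ is a multiple of $a$.

We claim that $\alpha(b)=\gamma(b)=0$ for some nonzero $b\in E$.

- If $\operatorname{rank}\alpha\le3$, then $\dim\ker\alpha>k$, so $\gamma$ has a null vector in $\ker\alpha$.
- If $\operatorname{rank}\alpha\ge4$, Eq. (3) applies modulo $\Pi$ and shows that $\gamma$ maps $\ker\alpha$ into $\Pi$. Since $\dim\ker\alpha\ge4$, there is again a null vector.

Reflection along this $b$ fixes all pairs of $\omega$. Following it by reflection along $a$ gives a rotation of $E$ that acts on those pairs as the second reflection alone. By (2) of Lemma 1, $\alpha(a),\gamma(a)$ are dependent, a contradiction.

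Lemmas 2–4 therefore hold at all the lengths needed. They give the same contradiction as in Theorem 1, and Theorem 2 follows.

**Appendix II (Large Groups of Rotations).** The following lemma is a consequence of classical representation theory [14]. We include the derivation.

LEMMA 5. *Let $N$ be sufficiently large and $t\le N/3$. Every Lie subalgebra $\mathfrak g\subset\mathfrak{so}(N)$ of codimension less than $t(N-t)$ contains $\mathfrak{so}(E)$ for some subspace $E$ with $\dim E>N-t$.*

*Proof.* We first show that, for large $n$, an irreducible subalgebra $\mathfrak h\subset\mathfrak{so}(n)$ of dimension greater than $n^2/4$ equals $\mathfrak{so}(n)$.

If the complexified representation is reducible, then $\mathfrak h\subset\mathfrak u(n/2)$, which has dimension $n^2/4$. Hence it is irreducible, and $\mathfrak h$ is semisimple. If $\mathfrak h$ is not simple, the representation is a tensor product of self-dual representations of dimensions $a,b\ge2$, with $ab=n$. Then

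$$\dim\mathfrak h\le\tfrac12a(a+1)+\tfrac12b(b+1)\le\tfrac18n^2+\tfrac14n+3,$$

which is too small. So $\mathfrak h$ is simple, and for large $n$ it is classical, of rank $l\ge n/3$.

For large $l$, every nontrivial irreducible representation of a classical simple algebra, other than the natural one and its dual, has dimension at least $l(l+1)/2>3l$. Our representation is therefore natural or dual to it. It preserves a symmetric form, so $\mathfrak h=\mathfrak{so}(n)$.

Now decompose $\mathbb R^N$ orthogonally into $\mathfrak g$-irreducible subspaces. Let $E$ be a largest one, of dimension $n$. The codimension of $\mathfrak g$ is at least $N(N-n)/2$ and less than $2N^2/9$, so $n>N/2$. It is also at least $n(N-n)$, so $N-n<t$.

Let $\mathfrak h$ be the restriction of $\mathfrak g$ to $E$. If $\dim\mathfrak h\le n^2/4$, the codimension of $\mathfrak g$ is at least

$$n(N-n)+\tfrac14n^2-\tfrac12n\ge\tfrac14N^2-\tfrac12N>\tfrac29N^2,$$

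a contradiction. Thus $\mathfrak h=\mathfrak{so}(E)$.

The elements of $\mathfrak g$ that vanish on $E^\perp$ form an ideal of $\mathfrak{so}(E)$. This ideal is nonzero, because $\dim\mathfrak g\ge\dim\mathfrak{so}(E)>\dim\mathfrak{so}(E^\perp)$. Since $\mathfrak{so}(E)$ is simple, the ideal is all of it.

1. R. BASS, "A rank two algorithm for unconstrained minimization," *Math. Comp.*, v. 26, no. 117, 1972.

2. R. FLETCHER & M. J. D. POWELL, "A rapidly convergent descent method for minimization," *Comput. J.*, v. 6, 1963, pp. 163–168.

3. C. G. BROYDEN, "Quasi-Newton methods and their application to function minimisation," *Math. Comp.*, v. 21, 1967, pp. 368–381.

4. W. C. DAVIDON, "Optimally conditioned optimization algorithms without line searches," *Math. Programming*, v. 9, 1975, pp. 1–30.

5. R. B. SCHNABEL, *Quasi-Newton Methods Using Multiple Secant Equations*, Report CU-CS-247-83, University of Colorado, Boulder, 1983.

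6. R. M. GOWER & J. GONDZIO, *Action Constrained Quasi-Newton Methods*, arXiv:1412.8045.

7. Z.-Y. JI, *Improving Quasi-Newton Methods via Image and Projection Operators*, arXiv:2508.10211.

8. T. G. KOLDA, D. P. O'LEARY & L. NAZARETH, "BFGS with update skipping and varying memory," *SIAM J. Optim.*, v. 8, 1998, pp. 1060–1083.

9. A. ANSARI-ÖNNESTAM & A. FORSGREN, *Finite Newton-Step Generation via Subspace Quasi-Newton Methods for Quadratic Problems*, arXiv:2407.03072.

10. Y. DAGAN, G. KUR & O. SHAMIR, *Space Lower Bounds for Linear Prediction in the Streaming Model*, arXiv:1902.03498.

11. J. GREENSTADT, "On the relative efficiencies of gradient methods," *Math. Comp.*, v. 21, 1967, pp. 360–367.

12. A. NERODE, "Linear automaton transformations," *Proc. Amer. Math. Soc.*, v. 9, 1958, pp. 541–544.

13. L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, Cambridge, 1998.

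14. W. FULTON & J. HARRIS, *Representation Theory: A First Course*, Springer, New York, 1991.
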